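# Score-and-search in polynomial time and at the optimal horizon for diverse, twin-free networks of dynamic systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a dynamic network with direct feedthroughs can be estimated by maximizing a penalized likelihood over graphs. Existing guarantees for this maximizer are asymptotic, rest on faithfulness or a sparsest-representation assumption, and involve a combinatorial search. This article removes these limitations for stable linear Gaussian networks that are *diverse* (the strictly proper parts of the transfer functions leaving each node are linearly independent) and *twin-free* (no two nodes have the same delayed parents). Consider $n$ nodes, fixed bounds on degree, order and conditioning, an independence margin $\gamma$, and feedthrough gains of size at least $\beta$, all bounds being known. Without algebraic loops, $O(\ln n/(\beta\gamma)^2)$ samples make the actual graph, with high probability, the unique maximizer of a two-penalty score among recursive graphs obeying the degree bound. A polynomial-time algorithm finds it, and no method can use a horizon of smaller order. With algebraic loops, the same algorithm and horizon give all compatible structures with the fewest delayed edges. Without diversity the graph may be unidentifiable, and with pairs of twins finding the sparsest compatible recursive graph is NP-hard.**

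## I. Introduction

Recovering the interconnections of a network from passive observations is well understood when all transfer functions are strictly proper [2], [3], [4]. Direct feedthroughs make the problem harder, because different structures can then generate the same outputs. The tests in [5] allow feedthroughs if every loop contains a delay, and [6] studies identifiability within a prescribed model set.

Biparva and Materassi [1] asked for methods that need less data and less computation at the same time. They proved that, for faithful networks without algebraic loops, the Bayesian Information Criterion (BIC) asymptotically selects the equivalence class of the actual graph. Their evidence on short records is numerical, and their maximization is combinatorial.

Later work leaves both issues open. The permutation search in [8] is justified in the large-sample limit, under faithfulness. Reale et al. [7] prove consistency of an exponential-time search for a fixed number of nodes. For growing networks, their guarantee requires the true ordering of the feedthroughs to be given.

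For static models, score maximization is NP-hard in general [9], and quantitative faithfulness is restrictive [10]. Guarantees for the exact maximizer assume a separation from the models given by the other orderings [11], [12], [13]. Efficient methods are known under conditions on the noise variances [14]. They are also known under faithfulness, given an independence oracle, when the essential graph has bounded undirected cliques [15].

This article starts from a feature of the hybrid graph of [1], in which the entire past of a process is one vertex. That vertex acts on each child through a whole impulse response. If the responses leaving a vertex are linearly independent, combining the equations of the network cannot cancel any of them. We turn this remark into an inequality: up to a permutation of the equations, each missing delayed edge costs a fixed amount of likelihood, whatever the size of the network and whatever cancellations occur among the feedthroughs.

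For diverse, twin-free networks with bounded degree, order and conditioning, we then prove that a polynomial-time algorithm recovers the structure at the minimax horizon, up to reversal of algebraic loops. When there are no such loops, its output is the exact maximizer of the score.

Several ingredients have precedents. Rank conditions on excluded regressors are classical for simultaneous equations and time series [16], [17]. Linear independence conditions that make sparsity identify a mixing matrix appear in [18], and [19] identifies Gaussian mixing matrices from support patterns. Under faithfulness, [7] observes that a feedthrough can be reversible only between nodes with the same delayed parents. The loop-reversal ambiguity is the one found for static non-Gaussian models in [20]. The first step of our algorithm is the estimator of [21].

Section II describes the models and Section III states the problem. Section IV collects preliminary facts. Section V proves the main results, and Section VI examines the role of the assumptions.

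## II. Generative class of models

Let $V=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_i$ for the $i$-th coordinate vector.

**Definition 1** (Linear Dynamic Influence Model). *An LDIM $\mathcal G$ is a system $y=e+H(z)y$. The $n\times n$ matrix $H$ is real, rational and proper, with strictly proper diagonal. The noise $e$ is Gaussian and white, with positive diagonal covariance $\Phi_e$. The whitening filter is*
$$A(z)=\Phi_e^{-1/2}(I-H(z))=\sum_{k\ge0}A_kz^{-k}.$$
*We require $A$ and $A^{-1}$ to have no poles in $|z|\ge1$, infinity included, and $y$ is the stationary solution. Two LDIMs are compatible if their outputs have the same power spectral density.*

**Definition 2** (Graphical representation). *Let $g_{ji}=(A_k[j,i])_{k\ge1}$, and set*
$$S_j=\{i: g_{ji}\neq0\},\qquad F_j=\{i: A_0[j,i]\ne0\}.$$
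*The graph $G=(V,E_1,E_2)$ has the feedthrough edges $E_1=\{(i,j): i\in F_j\setminus\{j\}\}$ and the delayed edges $E_2=\{(i,j): i\in S_j\}$. A directed cycle in $E_1$ is an algebraic loop. If there is none, the graph and the LDIM are recursive.*

This is the perfect multi-arrowed representation used in [1], [5]. Delayed self-loops are allowed.

**Definition 3** (Diversity and twins). *An LDIM is $\gamma$-diverse if, for all $i\in V$ and $\xi\in\mathbb R^n$,*
$$\Big|\sum_j\xi_jg_{ji}\Big|^2\ge\gamma^2\sum_{j:\,i\in S_j}\xi_j^2 .\tag{1}$$
*It is diverse if this holds for some $\gamma>0$. Distinct nodes $j,k$ are twins if $S_j=S_k$.*

Diversity says that the nonzero sequences $g_{ji}$ leaving each node $i$ are linearly independent. It involves one singular value per node, and it places no condition on the feedthrough gains.

**Proposition 1.** *An LDIM is diverse in each of the following cases.*

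*(a) For every $(i,j)\in E_2$, $H_{ji}$ has a pole shared by no other entry of column $i$.*

*(b) The delayed edges carry $p$ free taps, each node has at most $p$ delayed children, and the taps avoid a proper algebraic set.*

*(c) It arises from an arbitrary $H$ as in Definition 1, driven by colored noises $(1-c_jz^{-1})e_j$, by dividing equation $j$ by $1-c_jz^{-1}$. Here the $c_j\in(-1,1)\setminus\{0\}$ are distinct and are neither poles nor zeros of the nonzero entries of $I-H$.*

*In case (c), $S_j$ consists of $j$ and its parents in $H$. Hence two nodes can be twins only if each is a parent of the other.*

*Proof:* Rational functions with private poles are linearly independent, which gives (a). Case (b) is the generic rank of a matrix. In (c), every nonzero entry of row $j$ acquires the pole $c_j$, which no other row has. ∎

The finite-sample results concern the following class.

**Definition 4.** *Let $n\ge2$, $p,d,\kappa\ge1$ and $\beta,\gamma\in(0,1]$. The class $\mathcal N$ consists of the LDIMs such that:*

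- *(C1) $A_k=0$ for $k>p$, and each row and column of $A(z)$ has at most $d$ nonzero entries;*
- *(C2) the singular values of $A(z)$ lie in $[1/\kappa,\kappa]$ for $|z|=1$;*
- *(C3) the LDIM is $\gamma$-diverse;*
- *(C4) there are no twins, and the nonzero entries of $A_0$ have modulus at least $\beta$.*

Section V-D extends the results to infinite impulse responses.

## III. Problem statement

One ambiguity is unavoidable. Let $\pi$ be a permutation with $j\in F_{\pi(j)}$ for all $j$. Solving equation $\pi(j)$ for $y_j(t)$ gives a compatible LDIM with
$$(S'_j,F'_j)=(S_{\pi(j)},F_{\pi(j)}).$$
We call it a *relabeling* of $\mathcal G$. Each nontrivial cycle of $\pi$ is an algebraic loop, which the relabeling reverses. A recursive LDIM is therefore its own only relabeling.

The unordered list $\mathcal L=\{(S_j,F_j)\}_{j\in V}$ describes the graphs of all relabelings. They correspond to the perfect matchings that assign to each node $v$ a pair $(S,F)\in\mathcal L$ with $v\in F$.

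**Problem.** Given the parameters of $\mathcal N$ and the observations $y(1-p),\dots,y(M)$ of an unknown $\mathcal G\in\mathcal N$, recover $\mathcal L$ in polynomial time, with $M$ as small as possible. If $\mathcal G$ is recursive, guarantee also that the result is the global maximizer of a penalized likelihood.

## IV. Preliminary notions

Two LDIMs are compatible if and only if $A'=QA$ for a constant orthogonal matrix $Q$. This is the uniqueness of stable minimum-phase spectral factors.

Stack $y(t),y(t-1),\dots$ into a vector $x(t)$, stopping at lag $p$ when (C1) is assumed. Let $\Gamma$ be its covariance. We identify $A$ with the matrix $[A_0\ A_1\ \cdots]$ and denote its rows by $a_j^T$. Condition (C2), which every LDIM satisfies for some $\kappa$, gives
$$\kappa^{-2}I\preceq\Gamma\preceq\kappa^2I,\qquad \|A\|\le\kappa,\qquad\|A_0^{-1}\|\le\kappa .$$
Since $Ax(t)$ is the normalized innovation of $y$,
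$$\Gamma A^T=\begin{bmatrix}A_0^{-1}\\0\end{bmatrix},\qquad A\Gamma A^T=I.\tag{2}$$

For a recursive LDIM, $A_0$ is triangular after reordering the nodes. Its relative gain array [22] is then the identity:
$$A_0[k,j]\,A_0^{-1}[j,k]=\begin{cases}1&k=j,\\0&k\neq j.\end{cases}\tag{3}$$
Let $I_S$ be the coordinate projector onto $\{j:S_j=S\}$. Summing (3) gives
$$(A_0^TI_SA_0^{-T})[v,v]=\begin{cases}1&S_v=S,\\0&S_v\ne S.\end{cases}\tag{4}$$

Under (C1), put $N=n(p+1)$ and $\hat\Gamma=M^{-1}\sum_{t=1}^Mx(t)x(t)^T$. The data enter our upper bounds only through the inequality
$$\max_{a,b}|\hat\Gamma[a,b]-\Gamma[a,b]|\le\eta.\tag{5}$$

**Lemma 1.** *Assume (C2), let $u=\ln(2N^2/\delta)$, and let $M\ge u$. With probability at least $1-\delta$, (5) holds with $\eta=8\kappa^2\sqrt{u/M}$.*

*Proof:* Each scalar process $x_a\pm x_b$ has spectral density at most $4\kappa^2$. Its sample second moment is thus a combination of $M$ independent $\chi^2_1$ variables with weights in $[0,4\kappa^2/M]$. By [23, Lemma 1], a combination with nonnegative weight vector $w$ deviates from its mean by more than $2|w|\sqrt u+2|w|_\infty u$ with probability at most $2e^{-u}$. Here this deviation is at most $16\kappa^2\sqrt{u/M}$. Take a union bound over $N^2$ processes and use $4x_ax_b=(x_a+x_b)^2-(x_a-x_b)^2$. ∎

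Set $K=2d\kappa p$. We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$. The hidden factor never depends on $n$, $\beta$ or $\gamma$.

## V. Main results

We prove three facts and then combine them.

- In a diverse network, the loss of likelihood grows linearly with the number of missing delayed edges.
- For recursive networks in $\mathcal N$, an entrywise accurate $\hat\Gamma$ makes the actual graph the unique maximizer of the score.
- For all networks in $\mathcal N$, the same accuracy allows $\mathcal L$ to be computed in polynomial time.

### A. The cost of a missing edge

Let $B=[B_0\ B_1\ \cdots]$ have square-summable rows, with $B_0$ invertible. It defines a conditional law for $y(t)$ given the past, namely the one that makes $Bx(t)$ standard normal. The expected loss of log-likelihood per sample is
$$D(B)=\tfrac12\operatorname{tr}(B\Gamma B^T)-\tfrac n2-\ln|\det B_0|+\ln|\det A_0|.$$

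**Theorem 1.** *Let $\mathcal G$ satisfy (C2) and (C3). Suppose that row $j$ of $B$ uses past values only of nodes in a set $S'_j$. There is an orthogonal matrix $Q$ such that*
$$4\kappa^2D(B)\ \ge\ \|B-QA\|_F^2\ \ge\ \gamma^2\sum_{j,k}Q_{jk}^2\,|S_k\setminus S'_j|.\tag{6}$$
*The second inequality holds for every $Q$. In particular, with $\pi$ ranging over all permutations of $V$,*
$$D(B)\ge\frac{\gamma^2}{4\kappa^2}\,\min_\pi\sum_j|S_{\pi(j)}\setminus S'_j| .$$

*Proof:* Put $T=B_0A_0^{-1}$ and $R=B-TA$. The first block of $R$ vanishes, so $R\Gamma A^T=0$ by (2). If $\tau_1,\dots,\tau_n$ are the singular values of $T$, then
$$2D(B)=\sum_k(\tau_k^2-1-2\ln\tau_k)+\operatorname{tr}(R\Gamma R^T).$$
Let $Q$ be the orthogonal polar factor of $T$. Since $\tau^2-1-2\ln\tau\ge(\tau-1)^2$,
$$2D(B)\ge\|T-Q\|_F^2+\kappa^{-2}\|R\|_F^2 .$$
From $B-QA=(T-Q)A+R$ we obtain
$$\|B-QA\|_F^2\le2\kappa^2\|T-Q\|_F^2+2\|R\|_F^2\le4\kappa^2D(B).$$

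If $i\notin S'_j$, the coefficients of the past of $y_i$ in row $j$ of $B-QA$ form the sequence $-\sum_kQ_{jk}g_{ki}$. Applying (1) and summing over these pairs $(i,j)$ gives the second inequality.

The matrix $(Q_{jk}^2)$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, which gives the last claim. ∎

Let $|E_2'|=\sum_j|S'_j|$. Double stochasticity also gives
$$|E'_2|-|E_2|=\sum_{j,k}Q_{jk}^2\big(|S'_j|-|S_k|\big).\tag{7}$$

**Corollary 1.** *Let $\mathcal G$ be diverse and let $\mathcal G'$ be compatible with it, with $A'=QA$. Then $|E_2'|\ge|E_2|$, with equality if and only if $S'_j=S_k$ whenever $Q_{jk}\ne0$. In the case of equality:*

*(a) if both LDIMs are recursive, then $E_2'=E_2$;*

*(b) if $\mathcal G$ has no twins, then $\mathcal G'$ is a relabeling of $\mathcal G$.*

*Proof:* The second inequality in (6), with $B=QA$, shows that $S_k\subseteq S_j'$ whenever $Q_{jk}\neq0$. The first claim follows from (7).

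In the case of equality, $Q^TI'_SQ=I_S$ for every $S$. The left side of (4) is then the same for both LDIMs, which proves (a). Without twins, each row of $Q$ has one nonzero entry. So $Q$ is a signed permutation matrix, which proves (b). ∎

For a diverse twin-free LDIM, the list $\mathcal L$ thus describes exactly the compatible structures with the fewest delayed edges.

### B. Score definition and global maximizer

A *candidate* is a recursive graph $G'$ such that each set $F'_j\cup S'_j$ has at most $d$ elements and each node belongs to at most $d$ of these sets. As before, $j\in F'_j$.

Let $\hat\sigma_j^2(G')$ be the mean squared residual of the least-squares regression of $y_j(t)$ on the present of $F_j'\setminus\{j\}$ and the last $p$ values of $S'_j$. Define
$$\operatorname{Score}(G')=-\sum_j\ln\hat\sigma_j^2(G')-\mu|E'_1|-\lambda|E'_2|.\tag{8}$$
Up to an additive constant, the first term is $2/M$ times the maximized conditional log-likelihood. The penalty in [1] corresponds to $\lambda=\mu=(\ln M)/M$. We charge more for a delayed edge than for a feedthrough, and Example 1 shows why.

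**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\mathcal G\in\mathcal N$ be recursive, assume (5), and let*
$$\lambda\le\frac{\gamma^2}{12\kappa^2},\qquad K^c\eta^2<\mu\le\frac{\lambda\beta^2}{36\,d\,\kappa^8}.\tag{9}$$
*Then every candidate $G'$ satisfies*
$$\operatorname{Score}(G)-\operatorname{Score}(G')\ge\tfrac\mu2|J|,\qquad J=\{j:(S'_j,F'_j)\ne(S_j,F_j)\}.$$
*In particular, $G$ is the unique maximizer.*

*Proof:* Let $\sigma_j^2(G')$ be the population residual variance of regression $j$, and let $b_j^Tx(t)$ be the residual divided by $\sigma_j(G')$. Then $b_j^T\Gamma b_j=1$, so $|b_j|\le\kappa$. The vector $\Gamma b_j$ vanishes on the set $T_j$ of regressors. Indexing the coordinate $y_j(t)$ by $j$, we also have
$$b_j[j]\cdot(\Gamma b_j)[j]=\sigma_j(G')^{-1}\sigma_j(G')=1.\tag{10}$$

For the graph $G$, this vector is $a_j$, by (2) and (3). Hence $b_j=a_j$ for $j\notin J$. Let $B$ have rows $b_j^T$ and write $D=D(B)$. Both graphs are recursive, so
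$$2D=\sum_j\big(\ln\sigma_j^2(G')-\ln\sigma_j^2(G)\big).$$
Take $Q$ from Theorem 1 and put $\Delta=B-QA$, with rows $\Delta_j^T$.

*Step 1: the sampling error scales with $|J|$.* Let $Z=\hat\Gamma-\Gamma$. Each $b_j$ is supported on at most $d(p+1)$ coordinates, namely $T_j\cup\{j\}$. By (9), $\eta\le K^{-c/2}$. For large $c$, the principal block of $\hat\Gamma$ on $T_j$ is therefore at least $I/(2\kappa^2)$. The normal equations give
$$\frac{\hat\sigma_j^2(G')}{\sigma_j^2(G')}=1+b_j^TZb_j-(Zb_j)_{T_j}^T\,\hat\Gamma_{T_jT_j}^{-1}\,(Zb_j)_{T_j}.$$
Consequently
$$\big|\ln\hat\sigma_j^2(G')-\ln\sigma_j^2(G')-b_j^TZb_j\big|\lesssim\eta^2,$$
and likewise for $G$. The terms with $j\notin J$ are identical for the two graphs. With $X=B^TB-A^TA$, we get
$$\Big|\sum_j\big(\ln\hat\sigma_j^2(G')-\ln\hat\sigma_j^2(G)\big)-2D-\operatorname{tr}(ZX)\Big|\lesssim\eta^2|J|.\tag{11}$$

The matrix $X=\sum_{j\in J}(b_jb_j^T-a_ja_j^T)$ has at most $2d^2(p+1)^2|J|$ nonzero entries. Each column of $B$ has at most $d$ nonzero entries, so $\|B\|\le\kappa\sqrt d$. Since $X=B^T\Delta+\Delta^TQA$, inequality (6) gives $\|X\|_F\lesssim\sqrt D$. Therefore
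$$|\operatorname{tr}(ZX)|\lesssim\eta\sqrt{|J|D}.$$
By the arithmetic–geometric mean inequality, there is an absolute constant $c'$ such that
$$\operatorname{Score}(G)-\operatorname{Score}(G')\ge D+\lambda(|E_2'|-|E_2|)+\mu(|E_1'|-|E_1|)-K^{c'}\eta^2|J|.\tag{12}$$

*Step 2: distributing the loss over the nodes.* We have $|S'_j|-|S_k|=|S_k\triangle S'_j|-2|S_k\setminus S'_j|$. By (6) and (7),
$$|E'_2|-|E_2|\ge\sum_{j,k}Q_{jk}^2|S_k\triangle S'_j|-2\gamma^{-2}\|\Delta\|_F^2 .$$
By (6) and (9), $D\ge3\lambda\gamma^{-2}\|\Delta\|_F^2$. As $\gamma\le1$, it follows that
$$D+\lambda(|E'_2|-|E_2|)\ge\lambda\sum_jr_j,\qquad r_j=|\Delta_j|^2+\sum_{k:\,S_k\ne S'_j}Q_{jk}^2.\tag{13}$$

*Step 3: nodes with small loss.* Let $\theta=\beta^2/(36\kappa^8)$. We claim that $r_j<\theta$ implies $S'_j=S_j$ and $F'_j\supseteq F_j$.

Row $j$ of $Q$ is a unit vector and $r_j<1$, so some $k$ has $S_k=S'_j$. This $k$ is unique because there are no twins. Thus $Q_{jk}^2\ge1-r_j$, and row $j$ of $Q$ is within $\sqrt{2r_j}$ of $s\mathbf 1_k$ for a sign $s$. Hence
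$$|b_j-sa_k|\le\sqrt{r_j}+\kappa\sqrt{2r_j}\le3\kappa\sqrt{r_j}<\frac{\beta}{2\kappa^3}.\tag{14}$$

The even function $\varphi(b)=b[j]\,(\Gamma b)[j]$ is $2\kappa^3$-Lipschitz on the ball $|b|\le\kappa$. By (10) and (14), $|\varphi(a_k)-1|<\beta\le1$, so $\varphi(a_k)\neq0$. By (2), $\varphi(a_k)=A_0[k,j]A_0^{-1}[j,k]$. Identity (3) now forces $k=j$, so $S'_j=S_j$. Finally, (14) and (C4) show that $b_j[i]\ne0$ for every $i\in F_j$. This proves the claim.

*Step 4: summation.* By (12) and (13), the score difference is at least
$$\sum_j\Big(\lambda r_j+\mu(|F_j'|-|F_j|)\Big)-K^{c'}\eta^2|J|.$$
The summand is nonnegative for $j\notin J$. If $j\in J$ and $r_j<\theta$, then $F'_j\supsetneq F_j$, so the summand is at least $\mu$. If $j\in J$ and $r_j\ge\theta$, it is at least $\lambda\theta-\mu(d-1)\ge\mu$. Taking $c\ge c'+1$ completes the proof. ∎

For a fixed network, the choice $\mu=(\ln M)/M$ and $\lambda=(\ln M)^2/M$ satisfies (9) with probability tending to one. Consistency of the maximizer therefore needs no knowledge of $\beta$, $\gamma$ or $\kappa$.

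### C. The search

The search counts how many equations of the network use only the past of a given set of nodes. This count is a matrix rank. We use it to recover the equations first, and we assign them to nodes afterwards. Put $m=d^2(p+1)$.

**Algorithm.**

1. For each $i\in V$, minimize $|v|_1$ subject to $|\hat\Gamma v-\mathbf 1_i|_\infty\le\kappa^2\sqrt m\,\eta$. Set to zero the entries of modulus at most $\tau=4\kappa^4m\eta$. The resulting vectors are the rows of an $n\times N$ matrix $\hat\Omega$.
2. Let $W$ be the symmetric part of the first $n\times n$ block of $\hat\Omega$. Put $\hat L=W^{-1/2}\hat\Omega$, with first block $\hat L_0$. For $S\subseteq V$, let $\hat L^S$ consist of the columns of $\hat L$ for the past values of nodes outside $S$. Let $\hat R_S$ be the spectral projector of $\hat L^S(\hat L^S)^T$ for eigenvalues below $\gamma^2/4$, with $\hat R_V=I$. These projectors are computed only when needed.
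3. Start with an empty list and repeat the following $n$ times. Set $S=V$. For $i=1,\dots,n$, delete $i$ from $S$ if $\operatorname{rank}\hat R_{S\setminus\{i\}}$ exceeds the number of list entries contained in $S\setminus\{i\}$. Then append $S$ to the list.
4. For each listed $S$, form
$$\hat\Pi_S=\hat R_S\prod_{i\in S}(I-\hat R_{V\setminus\{i\}}),$$
with the factors in any order. Output $S$ together with $F=\{v:|\hat\Pi_S\hat L_0\mathbf 1_v|>\beta/2\}$.

The algorithm uses $n$ linear programs with $O(N)$ variables and constraints, and $O(n^2)$ matrix products and symmetric eigendecompositions of size at most $N$. Its running time is polynomial, with an exponent independent of $d$.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds under (5).*

*(a) If $\mathcal G\in\mathcal N$ and $\eta\le K^{-c}\beta\gamma$, the algorithm returns $\mathcal L$. Algebraic loops are allowed.*

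*(b) Let $\mathcal G$ be recursive and satisfy only (C1)–(C3), and let $\eta\le K^{-c}\gamma$. Then $S_v$ is the unique listed set $S$ with $(\hat L_0^T\hat\Pi_S\hat L_0^{-T})[v,v]>1/2$. Hence $E_2$ is recovered even with twins and arbitrarily weak feedthroughs.*

*Proof:* We follow the four steps.

*Step 1.* Let $\Omega=A_0^TA$, with rows $\omega_i^T$. By (2), $\Gamma\omega_i=\mathbf 1_i$. Every row and column of $\Omega$ has at most $m$ nonzero entries, and $|\omega_i|_1\le\kappa^2\sqrt m$. So $\omega_i$ is feasible for the $i$-th program.

Let $v$ be a solution and put $h=v-\omega_i$. From $|v|_1\le|\omega_i|_1$ we obtain
$$|h|_1\le2\sqrt m\,|h|,\qquad|\Gamma h|_\infty\le|\hat\Gamma v-\mathbf 1_i|_\infty+\eta|v|_1\le2\kappa^2\sqrt m\,\eta .$$
Thus $\kappa^{-2}|h|^2\le h^T\Gamma h\le4\kappa^2m\eta|h|$, and $|h|\le\tau$. After thresholding, $\hat\Omega-\Omega$ vanishes outside the support of $\Omega$ and has entries of modulus at most $2\tau$. Hence $\|\hat\Omega-\Omega\|\le2m\tau\lesssim\eta$.

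*Step 2.* The matrix $U=(A_0^TA_0)^{-1/2}A_0^T$ is orthogonal. Denote its columns by $u_j$ and put $L=(A_0^TA_0)^{-1/2}\Omega=UA$. On matrices $X\succeq aI$, the map $X\mapsto X^{-1/2}$ is Lipschitz in operator norm with constant $a^{-3/2}/2$. Taking $a=1/(2\kappa^2)$ gives
$$\varepsilon:=\|\hat L-L\|\lesssim\eta .$$
For large $c$, we have $\varepsilon\le\gamma/4$.

By (1),
$$|(U\xi)^TL^S|^2=\sum_{i\notin S}\Big|\sum_j\xi_jg_{ji}\Big|^2\ge\gamma^2\sum_{j:\,S_j\not\subseteq S}\xi_j^2 .$$
The left side vanishes when $\xi$ is supported on $\{j:S_j\subseteq S\}$. The left null space of $L^S$ is therefore $\operatorname{span}\{u_j:S_j\subseteq S\}$, and all nonzero singular values of $L^S$ are at least $\gamma$. Let $R_S$ be the projector onto this null space. Weyl's inequality gives, simultaneously for all $S$,
$$\operatorname{rank}\hat R_S=\operatorname{rank}R_S=|\{j:S_j\subseteq S\}|.\tag{15}$$

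For a unit vector $w$ in the range of $R_S$, we have $\frac\gamma2|(I-\hat R_S)w|\le|w^T\hat L^S|\le\varepsilon$. Since the two projectors have equal rank,
$$\|\hat R_S-R_S\|=\|(I-\hat R_S)R_S\|\le2\varepsilon/\gamma.\tag{16}$$

*Step 3.* Assume inductively that the list is part of the multiset $\{S_j\}$. By (15), node $i$ is deleted exactly when $S\setminus\{i\}$ contains a set $S_j$ not yet listed, counting multiplicity. The final $S$ thus contains such an $S_j$. Any $i\in S\setminus S_j$ would have been deleted when it was examined, so $S=S_j$. After $n$ rounds, the list is the whole multiset.

*Step 4.* The product $\Pi_S=R_S\prod_{i\in S}(I-R_{V\setminus\{i\}})$ equals $UI_SU^T$. A listed set has at most $d$ elements, so (16) gives $\|\hat\Pi_S-\Pi_S\|\lesssim\eta/\gamma$.

Without twins, $|\Pi_{S_j}L_0\mathbf 1_v|=|A_0[j,v]|$. Under (C4) this is zero or at least $\beta$. Its estimate has error $\lesssim\eta/\gamma$, which is below $\beta/4$ for large $c$. This proves (a).

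For (b), note that $L_0^T\Pi_SL_0^{-T}=A_0^TI_SA_0^{-T}$. The estimate of this matrix has error $\lesssim\eta/\gamma$, which is below $1/4$ for large $c$. Now apply (4). ∎

### D. The optimal horizon

We can now solve the problem of Section III.

**Theorem 4.** *There are absolute constants $c,c_0>0$ such that the following holds. Let $\mathcal G\in\mathcal N$, $0<\delta\le1/2$, and*
$$M\ge(2d\kappa p)^c\,\frac{\ln(n/\delta)}{\beta^2\gamma^2}.$$
*Run the algorithm with $\eta$ as in Lemma 1. With probability at least $1-\delta$:*

*(a) it returns, in polynomial time, the list $\mathcal L$, which describes the graphs of all compatible LDIMs with the fewest delayed edges;*

*(b) if $\mathcal G$ is recursive, the only such graph is $G$, and $G$ is the unique maximizer of (8) over all candidates when $\lambda$ and $\mu$ equal their upper bounds in (9).*

*Conversely, let $n\ge8$, $d,\kappa\ge2$ and $\beta,\gamma\le1/8$. Any method that recovers the graph of every recursive $\mathcal G\in\mathcal N$ with probability at least $3/4$ needs*
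$$M+p\ge c_0\frac{\ln n}{\beta^2\gamma^2}.$$

*Proof:* Claims (a) and (b) follow from Lemma 1, Corollary 1 and Theorems 2 and 3.

For the converse, put $b=2\beta$ and
$$C=\begin{bmatrix}1&0\\-b&1\end{bmatrix},\qquad Q=\frac1{\sqrt{1+b^2}}\begin{bmatrix}1&-b\\b&1\end{bmatrix},\qquad QC=\frac1{\sqrt{1+b^2}}\begin{bmatrix}1+b^2&-b\\0&1\end{bmatrix}.$$
Consider the two-node filters $A=C-\gamma z^{-1}I$ and $A'=QC-\gamma z^{-1}I$. Their feedthroughs point in opposite directions. For $|z|\ge1$ their singular values lie in $[1/2,3/2]$, and both satisfy (C1)–(C4).

On the unit circle, $\|A'-QA\|=\gamma\|Q-I\|\le2\beta\gamma$. Hence $\|A'^*A'-A^*A\|\le6\beta\gamma$. Since $A^*A\succeq I/4$, the spectral densities satisfy
$$(1+24\beta\gamma)^{-1}\Phi\preceq\Phi'\preceq(1-24\beta\gamma)^{-1}\Phi .$$
The covariance matrices of $M+p$ consecutive samples inherit these inequalities. The Kullback–Leibler divergence of the second law from the first is $\frac12\sum(\nu-1-\ln\nu)$, summed over their $2(M+p)$ generalized eigenvalues $\nu$. As $24\beta\gamma\le3/8$, it is at most $c_1(M+p)\beta^2\gamma^2$ for an absolute constant $c_1$.

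Form a network from $q=\lfloor n/2\rfloor$ independent copies of $A$. If a node is left over, give it the filter $1-\gamma z^{-1}$. Replacing one copy by $A'$ gives $q$ recursive members of $\mathcal N$ with distinct graphs. Each is within the above divergence of the unmodified network. Fano's inequality yields
$$\tfrac34\ln q\le c_1(M+p)\beta^2\gamma^2+\ln2 .$$
Since $q\ge4$, the claim follows. ∎

For fixed $d,\kappa\ge2$ and $p$, the minimax horizon is therefore of order $\ln n/(\beta\gamma)^2$. We do not claim that the dependence on $d$, $\kappa$ and $p$ is optimal.

**Remark** (Infinite impulse responses). Suppose that $\mathcal G$ satisfies Definition 4 except for the condition $A_k=0$ for $k>p$. Let $\tilde A$ be the truncation of $A$ at lag $p$, and assume
$$\zeta:=\sup_{|z|=1}\|A-\tilde A\|\le\tfrac12\min(\gamma,1/\kappa).$$
By the small-gain theorem and (1), $\tilde A$ defines an LDIM with the same graph, in the class with constants $2\kappa$ and $\gamma/2$. Its covariances differ from those of $\mathcal G$ by $\lesssim\zeta$.

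Theorems 2 and 3 use the data only through (5), and Lemma 1 uses only (C2). Claims (a) and (b) of Theorem 4 thus hold, with the adjusted constants, once $\zeta\le K^{-c}\beta\gamma$. Under a fixed geometric bound on $\|A_k\|$, and for fixed $d$ and $\kappa$, it suffices to take $p=O(1+\ln\frac1{\beta\gamma})$, independently of $n$.

### E. Hubs with short filters

A node with more than $p$ delayed children violates diversity. When the spectrum is known exactly, such hubs can still be handled.

**Theorem 5.** *Let $\mathcal G$ have order $p$, with $j\in S_j$ and $|S_j|\le s$ for all $j$. Assume that any $2s$ or fewer of the nonzero sequences $g_{ji}$ leaving a node $i$ are linearly independent. Then the conclusions of Corollary 1 hold. If there are no twins, $\mathcal L$ can be computed from $\Gamma$ with polynomially many exact matrix operations.*

The independence assumption is generic when $p\ge2s$. Out-degrees and feedthroughs are unrestricted.

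*Proof:* Here "children" refers to $E_2$. Let $A'=QA$, and let $R$ be the support of row $j$ of $Q$. The set $S'_j$ contains every node having between $1$ and $2s$ children in $R$.

If $|R|\le2s$, this gives $S'_j=\bigcup_{k\in R}S_k$. Suppose instead that $|R|>2s$. At most $s|R|$ delayed edges end in $R$, so fewer than $|R|/2$ nodes have more than $2s$ children in $R$. Each node of $R$ is its own child, and hence $|S'_j|>|R|/2>s$.

In both cases $|S'_j|\ge|S_k|$ for all $k\in R$, with equality only if $S'_j=S_k$. Identity (7) gives the first claim of Corollary 1, and the rest of its proof is unchanged.

For the computation, obtain $\Omega$ as the first $n$ rows of $\Gamma^{-1}$ and form $L=UA$. Let $L_{(i)}$ consist of the columns of $L$ for the past of $y_i$. Maintain the projector $P$ onto $\operatorname{span}\{u_j:j\in R\}$, where $R$ now indexes the equations not yet found. Initially $P=I$.

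By counting edges, some node of $R$ has between $1$ and $s$ children in $R$. Choose $i$ so that the rank of $PL_{(i)}$ is positive and minimal. This rank is at most $s$. A node with $2s$ or more children in $R$ would give rank at least $2s$. So the children of $i$ in $R$ carry independent sequences, and they form a set $R'$ of size at most $s$. The range of $PL_{(i)}$ is $\operatorname{span}\{u_j:j\in R'\}$.

Restricted to the equations in $R'$, the sequences leaving every node are independent. Steps 3 and 4 of the algorithm, run in this subspace with exact null spaces and exact zero tests, therefore return $(S_j,F_j)$ for $j\in R'$. Remove the subspace from $P$ and repeat, at most $n$ times. ∎

## VI. Examples and role of the assumptions

**Example 1** (Equal penalties can fail). Take unit noises, let $y_k(t)=\frac12y_k(t-1)+e_k(t)$ for $k=3,4,5$, and put $w=y_3+y_4+y_5$. Let
$$y_1(t)=\tfrac12y_1(t-1)+w(t)+e_1(t),\qquad y_2(t)=\tfrac12y_2(t-1)+y_1(t)-w(t)+e_2(t).$$
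This network is recursive, diverse and twin-free, with $|E_1|=7$ and $|E_2|=5$. It is not faithful, since the instantaneous effects of $w$ on $y_2$ cancel.

The same outputs satisfy
$$y_2(t)=\tfrac12y_1(t-1)+\tfrac12y_2(t-1)+(e_1+e_2)(t),$$
$$y_1(t)=w(t)+\tfrac12y_2(t)+\tfrac14y_1(t-1)-\tfrac14y_2(t-1)+\tfrac12(e_1-e_2)(t),$$
again with independent noises. This model has $4+7=11$ edges, against $12$ for the actual one. By (11) with $D=0$ and $X=0$, the likelihood terms of the two scores differ by $O_P(1/M)$. Equal penalties $(\ln M)/M$ thus reject the actual graph with probability tending to one, whereas Theorem 4 recovers it.

**Example 2** (Diversity cannot be dropped). Let
$$A=\begin{bmatrix}1&0\\-1&1\end{bmatrix}+\frac1{4z}\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad \sqrt2\,A'=\begin{bmatrix}2&-1\\0&1\end{bmatrix}+\frac1{4z}\begin{bmatrix}1&0\\1&2\end{bmatrix}.$$
Then $A'=QA$, where $Q$ is the rotation by $\pi/4$. Both LDIMs are recursive and twin-free, with one feedthrough edge and three delayed edges. Their graphs differ, and no method can distinguish them.

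Twins cause a computational obstruction, even when they come only in pairs.

**Proposition 2.** *Given a recursive LDIM, it is NP-hard to minimize $(|E_2|,|E_1|)$ lexicographically over the compatible recursive LDIMs. This holds for diverse LDIMs of order two and bounded degree in which each node has at most one twin.*

*Proof:* We reduce from maximum independent set in graphs of degree at most three, which is NP-hard [24]. For each vertex $v$ of degree $d_v$, create two processes $f_v,h_v$ and $d_v+1$ sources of the form $y(t)=\frac12y(t-1)+e(t)$. Let $w_v$ be the sum of these sources, and let $k_v$ be the sum of $f_{v'}$ over the neighbors $v'$ of $v$. With unit noises, set
$$f_v(t)=w_v(t)+\tfrac12f_v(t-1)+e_{f_v}(t),$$
$$h_v(t)=f_v(t)-w_v(t)+k_v(t)+f_v(t-2)+e_{h_v}(t).$$
This LDIM is recursive and diverse, and its only twins are the pairs $f_v,h_v$.

By Corollary 1, a compatible recursive LDIM with minimal $|E_2|$ is obtained by an orthogonal transformation of the two equations within each pair. The feedthrough block of each pair must remain triangular. Up to signs, the two equations are therefore either kept or replaced by their normalized sum and difference. Call the second option a flip.

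An unflipped pair receives $3d_v+3$ feedthrough edges. After a flip, $h_v$ depends instantaneously on $k_v$, and $f_v$ depends instantaneously on $h_v$, $w_v$ and $k_v$. This makes $3d_v+2$ edges, so each flip saves one.

Flipping adjacent vertices $v,v'$ creates an algebraic loop between $f_v$ and $f_{v'}$. If the flipped vertices are independent, the result is recursive in the following order: sources, unflipped $f$, flipped $h$, flipped $f$, unflipped $h$. The minimum of $|E_1|$ is thus $\sum_v(3d_v+3)$ minus the independence number. ∎

## VII. Conclusion

For diverse, twin-free networks with bounded degree, order and conditioning, low sample complexity and low computational complexity can be achieved together, without faithfulness. A polynomial-time algorithm recovers the structure at the minimax horizon, up to reversal of algebraic loops. For recursive networks, its output is the exact maximizer of a penalized likelihood.

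Diversity is generic when the transfer functions or the noise filters have free poles, but it is a real restriction. It fails for first-order autoregressions in which a node has two delayed children, including the white-noise benchmark of [1], and its margin can be small. With algebraic loops, we prove recovery but not finite-sample maximality of a likelihood score. For hubs with short filters, Theorem 5 assumes exact covariances, and the optimal horizon remains open.

## References

[1] Biparva, D. and Materassi, D., "Score-and-search methods for the recovery of structure in networks of dynamic systems."

[2] Materassi, D. and Salapaka, M. V., "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Transactions on Automatic Control*, vol. 57, no. 7, 2012.

[3] Shi, S., Bottegal, G., and Van den Hof, P. M. J., "Bayesian topology identification of linear dynamic networks," in *European Control Conference*, 2019.

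[4] Hayden, D., Yuan, Y., and Gonçalves, J., "Network reconstruction from intrinsic noise," arXiv:1310.0375, 2013.

[5] Dimovska, M. and Materassi, D., "A control theoretic look at Granger causality: extending topology reconstruction to networks with direct feedthroughs," *IEEE Transactions on Automatic Control*, vol. 66, no. 2, 2021.

[6] Weerts, H. H. M., Van den Hof, P. M. J., and Dankers, A. G., "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[7] Reale, M., Lin, A., Tunnicliffe Wilson, G., Price, C., and Robertson, B., "Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability," arXiv:2611.40799, 2026.

[8] Castillo Mansilla, I. G. and Ninad, U., "Learning causal structure of time series using best order score search," arXiv:2603.05370, 2026.

[9] Chickering, D. M., "Learning Bayesian networks is NP-complete," in *Learning from Data: Artificial Intelligence and Statistics V*, Springer, 1996.

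[10] Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B., "Geometry of the faithfulness assumption in causal inference," *Annals of Statistics*, vol. 41, no. 2, 2013.

[11] Raskutti, G. and Uhler, C., "Learning directed acyclic graph models based on sparsest permutations," *Stat*, vol. 7, 2018.

[12] van de Geer, S. and Bühlmann, P., "$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs," *Annals of Statistics*, vol. 41, no. 2, 2013.

[13] Aragam, B., Amini, A., and Zhou, Q., "Globally optimal score-based learning of directed acyclic graphs in high-dimensions," in *Advances in Neural Information Processing Systems*, 2019.

[14] Ghoshal, A. and Honorio, J., "Learning linear structural equation models in polynomial time and sample complexity," in *Artificial Intelligence and Statistics*, 2018.

[15] Franquesa Monés, M., Zhang, J., and Uhler, C., "On the number of conditional independence tests in constraint-based causal discovery," 2026.

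[16] Anderson, T. W. and Rubin, H., "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Annals of Mathematical Statistics*, vol. 20, no. 1, 1949.

[17] Tiao, G. C. and Tsay, R. S., "Model specification in multivariate time series," *Journal of the Royal Statistical Society B*, vol. 51, no. 2, 1989.

[18] Lachapelle, S. et al., "Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA," in *Conference on Causal Learning and Reasoning*, 2022.

[19] Ng, I., Zheng, Y., Dong, X., and Zhang, K., "On the identifiability of sparse ICA without assuming non-Gaussianity," in *Advances in Neural Information Processing Systems*, 2023.

[20] Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O., "Discovering cyclic causal models by independent components analysis," in *Uncertainty in Artificial Intelligence*, 2008.

[21] Cai, T., Liu, W., and Luo, X., "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *Journal of the American Statistical Association*, vol. 106, no. 494, 2011.

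[22] Bristol, E., "On a new measure of interaction for multivariable process control," *IEEE Transactions on Automatic Control*, vol. 11, no. 1, 1966.

[23] Laurent, B. and Massart, P., "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, no. 5, 2000.

[24] Garey, M. R., Johnson, D. S., and Stockmeyer, L., "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, 1976.
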